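# Convex Smoothing of Hybrid Quantile–Expectile Regression Beyond Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution smoothing of the quantile loss involves a familiar choice. Nonnegative kernels preserve convexity and leave a bias of order $h^2$, while higher-order kernels reduce the bias and lose convexity. We show that the hybrid quantile–expectile loss avoids this choice, because the curvature of its expectile part can absorb the negative part of a kernel. We then find the smallest bias attainable by any convex surrogate with an $L$-Lipschitz derivative. If the error distribution function has $r\ge3$ bounded derivatives, this bias has order $L^{-2(r+1)/3}$, and we identify the leading constant. For supersmooth errors it is exponentially small, and we give the exponent in closed form. For band-limited errors it is exactly zero below a sharp threshold. One explicit loss attains these rates, up to constants in the exponent in the supersmooth case. In the location model, this loss improves on the first-order risk by a relative amount of order $n^{-3/(4r+1)}$. We prove that no monotone estimator achieves a larger order, and that for ordinary quantiles no monotone estimator gains more than order $n^{-1/3}$. In sparse regression with Gaussian errors, the loss retains the Lasso rate with a bandwidth that decreases only logarithmically.

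## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) describe a conditional distribution through asymmetric losses. Atanane et al. (2025) mixed the two losses with a weight $\gamma$, obtaining hybrid quantile–expectile regression (HQER). Atanane et al. (2026) convolved the quantile part with a nonnegative kernel of bandwidth $h$ and added a Lasso penalty. Their smoothed method (SHQER) is computed by the local adaptive majorize–minimization (LAMM) algorithm.

This construction follows the work of Fernandes et al. (2021), Tan et al. (2022) and He et al. (2023) on quantiles. With a nonnegative kernel the bias is of order $h^2$, however smooth the errors are. Fernandes et al. (2021) obtain a smaller bias from higher-order kernels, with an objective that need not be convex. He et al. (2023) keep convexity and reduce the bias by a separate one-step correction. For SHQER, the available bias bound is $O(h^2)+O(\gamma)$, and the sparse theory requires $h\lesssim(q\log p/n)^{1/4}$ at sparsity $q$.

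The hybrid loss differs from the quantile loss in having positive curvature on both sides of its kink. A surrogate may remove some of this curvature to compensate for rounding the kink. We therefore ask: *how small can the bias of a smooth convex surrogate of the hybrid loss be, and what is the resulting statistical gain?*

Two other lines of work are related. Optimal smoothing of convex functions has been studied for uniform approximation error (Duchi et al., 2012; Samakhoana and Grimmer, 2025), a criterion that does not reflect the smoothness of the noise. Second-order improvement by smoothing is classical for quantiles and distribution functions (Reiss, 1980; Falk, 1984; Golubev and Levit, 1996). We know of no corresponding minimax theory under a convexity or monotonicity constraint.

Our contributions are the following.

(i) We construct an explicit strongly convex smoothing of the hybrid loss whose kernel has infinite order.

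(ii) We determine the minimax bias over all smooth convex surrogates, whether or not they are convolutions.

(iii) We determine the order of the best second-order risk improvement over all monotone estimators, using a van Trees inequality adapted to monotonicity.

(iv) We enlarge the range of bandwidths for which the $L_1$-penalized estimator is guaranteed to attain the usual rates.

Section 2 gives the construction and defines the minimax problem. Section 3 states the theory, and Section 4 concludes. The proofs are in the Appendix.

**Notations:** Unless stated otherwise, $\tau,\gamma\in(0,1)$ and an integer $r\ge3$ are fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on them, on the kernels and on the parameters of the model. We write $H=\mathbf 1_{[0,\infty)}$, $g_-=\max(-g,0)$ and $\hat g(t)=\int e^{-its}g(s)\,ds$. Kernels are rescaled as $k_h(s)=k(s/h)/h$. The bound $\|g^{(r)}\|_\infty\le M$ means that $g^{(r-1)}$ is $M$-Lipschitz. The space $\mathcal B_\Omega$ of *band-limited* functions consists of the real continuous integrable $g$ with $\hat g$ supported in $[-\Omega,\Omega]$. A density $f$ has distribution function $F$.

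## 2 Methodology

### 2.1 Convex Surrogates of the Hybrid Loss

Let $\omega_\tau(s)=|\tau-\mathbf 1\{s<0\}|$, $\rho_\tau(s)=\omega_\tau(s)|s|$ and $\ell_\tau(s)=\omega_\tau(s)s^2$. The hybrid loss is $\mathcal C_\tau^\gamma=(1-\gamma)\rho_\tau+\gamma\ell_\tau$. Put
$$a=1-\gamma,\qquad c(s)=2\gamma\omega_\tau(s),\qquad c_0=2\gamma\min(\tau,1-\tau).$$
The score and the curvature measure of this loss are
$$\psi_0(s)=a\{\tau-1+H(s)\}+c(s)s,\qquad \mu_0=a\delta_0+c(s)\,ds.$$
For a continuous density $f$ with finite first moment, the hybrid functional $\xi_f$ is the unique root of $\theta\mapsto\int\psi_0(s-\theta)f(s)\,ds$. We call $f$ *centered* if $\xi_f=0$, which is the condition on the errors in the HQER model. The population curvature is $J_f=\int f(\xi_f+s)\,d\mu_0(s)\ge c_0$.

**Definition 1.** The class $\mathfrak D_L$ consists of all convex $\mathcal D:\mathbb R\to\mathbb R$ whose derivative $\psi$ is $L$-Lipschitz and satisfies $\psi(1)-\psi(-1)=1+\gamma$. For centered $f$, let $\operatorname{bias}(\mathcal D,f)$ be the supremum of $|\theta|$ over the roots of $\theta\mapsto\int\psi(s-\theta)f(s)\,ds$, or $\infty$ if there is no root. The *minimax smoothing bias* over a class $\mathcal F$ is
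$$\mathfrak B(L,\mathcal F)=\inf_{\mathcal D\in\mathfrak D_L}\ \sup_{f\in\mathcal F}\ J_f\operatorname{bias}(\mathcal D,f).$$

The score $\psi_0$ satisfies the same normalization. Its only purpose is to prevent lowering $L$ by multiplying the loss by a small constant.

Let $e_\Omega(f)=\inf_{v\in\mathcal B_\Omega}\|f-v\|_1$. For $M,b,\alpha>0$ we consider
$$\mathcal F_r=\{f\text{ centered}:\|F^{(r)}\|_\infty\le M\},\qquad
\mathcal S_\alpha=\{f\text{ centered}:e_\Omega(f)\le Me^{-b\Omega^\alpha}\text{ for all }\Omega\ge1\}.$$
For suitable $b$ and $M$, Gaussian errors belong to $\mathcal S_2$. Logistic errors, and Student errors with more than one degree of freedom, belong to $\mathcal S_1$.

On $\mathcal F_r$, interpolation bounds $f$, $f'$ and $f''$ uniformly. On $\mathcal S_\alpha$, the densities are uniformly bounded, by telescoping the approximants and using $\|v\|_\infty\le\Omega\|v\|_1$ on $\mathcal B_\Omega$. Thus $J_f\asymp1$ on both classes.

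### 2.2 An Infinite-Order Kernel That Preserves Convexity

Let $k$ be a symmetric probability density of bounded variation with finite third absolute moment. Denote its variance by $\kappa_2$ and its distribution function by $\bar k$. Let $V$ be an even Schwartz function with $0\le\hat V\le1$, $\hat V=1$ on $[-1,1]$ and $\hat V=0$ outside $[-2,2]$. For $0<h\le1$, set
$$w=\Big(\frac{a\kappa_2h^2}{c_0}\Big)^{1/3},\qquad K=k_h+V_w-k_h*V_w,\qquad \mathcal D_h=a\,\rho_\tau*K+\gamma\ell_\tau.\tag{2.1}$$
The function $V$ is a flat-top kernel (Politis and Romano, 1999), and the form of $K$ comes from twicing (Stuetzle and Mittal, 1979). The essential feature here is the second bandwidth $w\asymp h^{2/3}$, which keeps the correction $V_w-k_h*V_w$ bounded as $h\to0$.

**Proposition 1 (Convexity and bias).** *Almost everywhere, $c_0/2\le\mathcal D_h''\le a\|k\|_\infty/h+2$. Moreover,*
$$\frac{c_0}{2}\operatorname{bias}(\mathcal D_h,f)\le\Big|\int\mathcal D_h'f\Big|\lesssim
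\begin{cases}h^{2(r+1)/3},&f\in\mathcal F_r,\\ e_{1/w}(f),&f\text{ centered}.\end{cases}$$

The loss $\mathcal D_h$ does not depend on $r$, $\alpha$, $b$ or $M$. LAMM applies to it with only the score changed.

## 3 Statistical Theory

### 3.1 Smoothing Bias

Define
$$w_L=\frac{1-\gamma}{(24\gamma L^2)^{1/3}},\qquad
E_{r,\tau}=\sup_G\Big\{\tfrac12G''(0)-\int\omega_\tau G\Big\},\tag{3.1}$$
where $G$ ranges over compactly supported functions with $G\ge0$, $G(0)=0$ and $\|G^{(r)}\|_\infty\le1$.

**Theorem 1 (Finite smoothness).** *We have $0<E_{r,\tau}<\infty$, and as $L\to\infty$,*
$$\mathfrak B(L,\mathcal F_r)\sim2\gamma ME_{r,\tau}\,w_L^{\,r+1}\asymp L^{-2(r+1)/3}.$$

**Remark 1.** With $h\asymp1/L$, a nonnegative kernel has bias of order $L^{-2}$ whenever $f'(0)\neq0$. An unrestricted kernel of order $r$ has bias $O(L^{-r})$. The optimal convex exponent lies strictly between these two: each further derivative adds $2/3$ to it. A Lipschitz $f'$ already gives $L^{-8/3}$.

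For supersmooth errors the constant is elementary. Put
$$\nu=\frac1{2\pi}\log\frac{1-\tau}{\tau},\qquad A_\tau=\frac{12(1-2\tau)}{\nu(1+\nu^2)}\quad(\tau\ne\tfrac12),\qquad A_{1/2}=12\pi.$$
Let $\Omega^*(L)$ be the supremum of those $\Omega$ for which some $\mathcal D\in\mathfrak D_L$ has zero bias at every centered density in $\mathcal B_\Omega$.

**Theorem 2 (Exact unbiasedness and supersmooth errors).** *As $L\to\infty$,*
$$\Omega^*(L)\sim\frac{(24\gamma A_\tau L^2)^{1/3}}{1-\gamma},\qquad
-\log\mathfrak B(L,\mathcal S_\alpha)\sim b\left\{\frac{(24\gamma A_\tau L^2)^{1/3}}{1-\gamma}\right\}^{\alpha}.$$

**Remark 2.** To obtain bias $\epsilon$ on $\mathcal S_\alpha$, curvature of order $\{\log(1/\epsilon)\}^{3/(2\alpha)}$ is necessary and sufficient. Nonnegative kernels need curvature of order $\epsilon^{-1/2}$.

### 3.2 Second-Order Risk

We now remove the constraint on $L$ and consider the exact mean squared error. Let $y_1,\dots,y_n$ be independent with density $f$. The asymptotic variance of the HQER estimator of $\xi_f$ is $\sigma_f^2=\mathbb E\psi_0(y_1-\xi_f)^2/J_f^2$.

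**Assumption 1.** The class $\mathcal G$ consists of all densities with $\|F^{(r)}\|_\infty\le M$, $f(\xi_f)\ge f_{\min}>0$ and $\mathbb E(y_1-\xi_f)^4\le M_4$. Some density in $C_c^\infty(\mathbb R)$ satisfies these three constraints strictly.

Call a Borel function $T:\mathbb R^n\to\mathbb R$ *monotone* if it is nondecreasing in each coordinate. Examples are convex M-estimators of location, L-estimators with nonnegative weights, and their bagged versions. Define the best uniform improvement
$$\mathfrak G_n=\sup_{T\text{ monotone}}\ \inf_{f\in\mathcal G}\big\{\sigma_f^2-n\,\mathbb E_f(T-\xi_f)^2\big\}.$$

**Theorem 3 (Second-order optimality).** *Suppose Assumption 1 holds, and let $n\to\infty$.*

*(i) For $\gamma\in(0,1)$, we have $\mathfrak G_n\asymp n^{-3/(4r+1)}$. This order is attained by the minimizer of $\sum_i\mathcal D_h(y_i-\theta)$ with $h=\delta n^{-3/(4r+1)}$, for a sufficiently small constant $\delta>0$.*

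*(ii) For $\gamma=0$, we have $\mathfrak G_n\lesssim n^{-1/3}$ for every $r$.*

**Remark 3.** Smoothing lowers the normalized variance by order $h$ (Fernandes et al., 2021). With a nonnegative kernel, this gain is balanced against $nh^4$, which yields $n^{-1/3}$. Part (ii) shows that for quantiles this barrier applies to every monotone estimator. Part (i) shows that any fixed positive expectile weight removes it.

### 3.3 $L_1$-Penalized Smoothed Hybrid Regression

Let $y_i=\boldsymbol x_i^\top\boldsymbol\beta^*+\varepsilon_i$, where $\boldsymbol\beta^*\in\mathbb R^p$ has $q\ge1$ nonzero entries and $p\ge2$. Consider
$$\widehat{\boldsymbol\beta}_h\in\arg\min_{\boldsymbol\beta}\Big\{\frac1n\sum_{i=1}^n\mathcal D_h(y_i-\boldsymbol x_i^\top\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1\Big\}.$$

**Assumption 2.** The design is fixed, and $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_i\boldsymbol x_i\boldsymbol x_i^\top$ has diagonal entries at most one. For some $\kappa_{\rm RE}>0$, we have $\boldsymbol\delta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\delta\ge\kappa_{\rm RE}\|\boldsymbol\delta\|_2^2$ whenever $\|\boldsymbol\delta\|_1\le5\sqrt q\|\boldsymbol\delta\|_2$. The errors are independent and uniformly sub-Gaussian, with possibly different densities $f_i$.

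**Theorem 4 (Estimation error bounds).** *Suppose Assumption 2 holds and $\epsilon_n=\sqrt{q\log p/n}\le1/2$. Let $\lambda=C_0\sqrt{\log p/n}$ with $C_0$ sufficiently large. Assume one of the following:*

- *all $f_i\in\mathcal F_r$, and $h\le\epsilon_n^{3/(2r+2)}$;*
- *all $f_i\in\mathcal S_\alpha$, and $h\le c_1\{\log(1/\epsilon_n)\}^{-3/(2\alpha)}$ with $c_1$ sufficiently small.*

*Then, with probability at least $1-p^{-1}$,*
$$\|\widehat{\boldsymbol\beta}_h-\boldsymbol\beta^*\|_2\lesssim\sqrt q\,\lambda,\qquad\|\widehat{\boldsymbol\beta}_h-\boldsymbol\beta^*\|_1\lesssim q\lambda.$$

Tan et al. (2022) and Atanane et al. (2026) require $h\lesssim\epsilon_n^{1/2}$. For heteroscedastic Gaussian errors with variances bounded away from zero and infinity, Theorem 4 allows $h\asymp(\log n)^{-3/4}$. The empirical Hessian then lies between constant multiples of $\widehat{\boldsymbol\Sigma}$ and $(\log n)^{3/4}\widehat{\boldsymbol\Sigma}$, globally and for every sample.

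## 4 Conclusion

The expectile part of the hybrid loss makes high-order smoothing compatible with convexity. Rounding the kink over a width $h$ creates a second moment of order $h^2$, and the curvature available within a distance $h^{2/3}$ is just enough to cancel it. This scale determines both the minimax bias and the best second-order risk of monotone estimators.

Some limitations remain. The surrogates attaining the exact constants in Theorems 1 and 2 come from duality and are not explicit. Theorem 3 concerns the location model and gives no exact constant. All results keep $(\tau,\gamma)$ fixed, and we have not studied numerical performance.

## A Appendix

The auxiliary lemmas are in Section A.6. We use the minimax theorem of Fan (1953) in the following form. If $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and a real function on $X\times Y$ is affine in each variable and continuous in the first, then $\min_X\sup_Y=\sup_Y\min_X$. The *curvature* of a surrogate is the measure $\mu=\psi'(s)\,ds$.

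### A.1 Proof of Proposition 1

Let $R=V_w-k_h*V_w$. Since $|1-\hat k(ht)|\le\kappa_2h^2t^2/2$, Fourier inversion gives
$$a\|R\|_\infty\le\frac{a\kappa_2h^2}{4\pi}\int_{-2/w}^{2/w}t^2\,dt=\frac{4c_0}{3\pi}\le\frac{c_0}2.$$
The curvature bounds follow from $\mathcal D_h''=ak_h+aR+c$. The lower curvature bound gives the first bias inequality.

Put $N=(\delta_0-k_h)*(\delta_0-V_w)=\delta_0-K$. Then $u=\mathcal D_h'-\psi_0=-aN*H$, and for centered $f$,
$$\int\mathcal D_h'f=\int uf=a(N*F)(0).$$
All moments of $V$ of positive order vanish. For $f\in\mathcal F_r$, two applications of Taylor's formula therefore give
$$\|N*F\|_\infty\le\tfrac12\kappa_2h^2\|f'-V_w*f'\|_\infty\lesssim h^2w^{r-2}\asymp h^{2(r+1)/3}.$$
Finally, $\|u\|_\infty\le2(1+\|V\|_1)$, and $\int uv=0$ for $v\in\mathcal B_{1/w}$ because $V_w*v=v$. Hence $|\int uf|\lesssim e_{1/w}(f)$. ∎

### A.2 Proof of Theorem 1

Write $w=w_L$. If $\|G^{(r)}\|_\infty\le1$ on an interval $U$ of length $t$, then Taylor's formula and equivalence of norms on polynomials give
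$$\sup_U|G^{(j)}|\le C_r\Big(t^{-j-1}\int_U|G|+t^{r-j}\Big),\qquad0\le j<r.\tag{A.1}$$
Taking $j=2$ and $t$ large shows that $E_{r,\tau}<\infty$. For positivity, take any competitor $G$ with $G''(0)>0$ and replace it by $t^rG(\cdot/t)$ with $t$ small.

**Upper bound.** Let $I=[-1,1]$. The set $\{m\in L^\infty(I):0\le m\le L\}$ is weak-* compact. With $\mu=m\,ds$, the minimax theorem gives
$$Z_L:=\min_m\sup_{\|g^{(r)}\|_\infty\le1}\int_Ig\,d(\mu-\mu_0)
=\sup_{\|g^{(r)}\|_\infty\le1}\Big\{-ag(0)-L\int_Ig_--\int_Icg\Big\}.$$
Substituting $g=w^rG(\cdot/w)$ gives $Z_L=w^{r+1}\sup_GQ_L(G)$, where $Q_L$ is the functional of Lemma 3 on $[-1/w,1/w]$.

Since $Q_L(0)=0$, only functions with $Q_L(G)\ge0$ matter. For these, combine (A.6) with (A.1) on a fixed large interval. Half of $\int c|G|$ absorbs the integral term of (A.1), so $Q_L(G)+\int|G|\lesssim1$. Applying (A.1) on unit intervals then bounds all derivatives of $G$ uniformly.

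Take $G_L$ with $Q_L(G_L)\ge0$ within $o(1)$ of the supremum. As $r\ge3$, every subsequence has a further subsequence converging locally in $C^2$ to some $G$. This limit is integrable, has bounded derivatives, and satisfies $\|G^{(r)}\|_\infty\le1$. Lemma 3 gives $G\ge0$ and $G(0)=0$. By (A.6) and Fatou's lemma, along this subsequence,
$$\limsup Q_L(G_L)\le\gamma G''(0)-\int cG\le2\gamma E_{r,\tau}.$$
For the last inequality, multiply $G$ by a smooth cutoff at scale $t$, divide by $1+O(1/t)$, and let $t\to\infty$. We conclude that $Z_L\le(2\gamma E_{r,\tau}+o(1))w^{r+1}$.

Extend a minimizing $m$ by $m=c$ outside $I$. Arbitrary constants are permitted test functions, so $\mu(I)=\mu_0(I)=1+\gamma$. There is therefore a surrogate in $\mathfrak D_L$ with $\psi'=m$ and $\psi=\psi_0$ outside $I$. For $f\in\mathcal F_r$, put $\Lambda(\theta)=\int\psi(s-\theta)f(s)\,ds$. Integration by parts gives
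$$|\Lambda(0)|=\Big|\int_IF\,d(\mu-\mu_0)\Big|\le MZ_L.$$
Since $Z_L\to0$, we have $\mu\to\mu_0$ weakly on $I$. The densities in $\mathcal F_r$ are uniformly bounded and Lipschitz, so
$$-\Lambda'(\theta)=\int f(s+\theta)\,d\mu(s)=J_f+o(1)+O(|\theta|)$$
uniformly in $f$. The monotone function $\Lambda$ thus has a unique root $\theta$, and $J_f|\theta|\le(1+o(1))MZ_L$.

**Lower bound.** Consider surrogates with curvatures $\mu_L$ and worst-case weighted biases $\mathfrak b_L$, as in Lemma 1. Passing to a subsequence, we may assume $\mathfrak b_L=O(w^{r+1})$. Fix $\delta\in(0,1/2)$, and choose $\varphi$ in Lemma 1 with $\|\varphi^{(r-1)}\|_\infty\le\delta M$. Small multiples of any fixed band-limited Schwartz function are admissible, so Lemma 1(ii) applies.

Let $G$ be compactly supported or Schwartz, with $\|G^{(r)}\|_\infty\le1$. The function $g=(1-2\delta)Mw^rG(\cdot/w)$ satisfies $\int g\,d\mu_0=O(w^r)$ and $\|g'/\varphi\|_\infty=O(w^{r-1})$. It is therefore $o(1)$-admissible for $\mathcal F_r$, and
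$$\Big|d_L^{-1}\int G(s/w)\,d\mu_L-\int G(s/w)\,d\mu_0\Big|\le\frac{(1+o(1))\mathfrak b_L}{(1-2\delta)Mw^r}.\tag{A.2}$$
The right side tends to zero and $d_L\to1$, so the hypothesis of Lemma 2 holds.

Now take $G$ as in (3.1). Then $\int G(s/w)\,d\mu_0=2\gamma w\int\omega_\tau G$. Dividing (A.2) by $w$ and applying Lemma 2 gives
$$\liminf\frac{\mathfrak b_L}{w^{r+1}}\ge2\gamma(1-2\delta)M\Big\{\tfrac12G''(0)-\int\omega_\tau G\Big\}.$$
Take the supremum over $G$ and let $\delta\to0$. ∎

### A.3 Proof of Theorem 2

Write $w=w_L$. The asserted threshold equals $A_\tau^{1/3}/w$.

**Construction.** Fix $0<x<A_\tau^{1/3}$, and consider $Q_L$ on $\mathbb R$. We claim that $Q_L\le0$ on $\mathcal B_x$ for large $L$. Otherwise, by homogeneity, there are $G_L\in\mathcal B_x$ along a sequence $L\to\infty$ with $Q_L(G_L)>0$ and $\int c|G_L|=1$. Fourier inversion bounds each derivative of $G_L$ uniformly. A subsequence therefore converges locally in $C^2$ to some $G\in\mathcal B_x$. Lemma 3 gives
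$$G\ge0,\qquad G(0)=0,\qquad2\gamma\int\omega_\tau G\le1\le\gamma G''(0).$$
This contradicts Lemma 4, because $A_\tau x^{-3}>1$.

Put $\Omega=x/w$. Apply the minimax theorem to $\{m\in L^\infty(\mathbb R):0\le m\le L\}$ and the linear space $\mathcal B_\Omega$. By the claim, there is $\mu=m\,ds$ such that $N=\mu-\mu_0$ annihilates $\mathcal B_\Omega$.

The function $W=H-H*V$ is bounded and integrable, so $u=N*W$ satisfies $\|u\|_\infty\lesssim L$. Once $\Omega\ge2$, the translates of $V$ lie in $\mathcal B_\Omega$, and hence $u'=N-N*V=N$. Convolution with an integrable function preserves $\mathcal B_\Omega$, so Fubini's theorem shows that $u$ also annihilates $\mathcal B_\Omega$. Thus $\psi=\psi_0+u$ has derivative $m$, and for every $\theta$,
$$\Big|\int(\psi-\psi_0)(s-\theta)f(s)\,ds\Big|\lesssim L\,e_\Omega(f).$$
The unsmoothed population score has slope at most $-c_0$. The bias at a centered $f$ is therefore $O(Le_\Omega(f))$, and it vanishes when $f\in\mathcal B_\Omega$.

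By Lemma 1(i), $\mu([-1,1])\to1+\gamma$. Running the construction with $(1-\delta)L$ and multiplying the loss by $1+o(1)$ gives a member of $\mathfrak D_L$. Let $\delta\to0$ and $x\uparrow A_\tau^{1/3}$. Since $\log L=o(w^{-\alpha})$, we obtain the required lower bounds on $\Omega^*(L)$ and $-\log\mathfrak B(L,\mathcal S_\alpha)$.

**Impossibility.** Fix $x>A_\tau^{1/3}$, and put $\epsilon_L=\exp\{-b(x/w)^\alpha\}$. Let $\mathcal F=\mathcal S_\alpha\cap\mathcal B_{x/w}$. It suffices to show that $\mathfrak B(L,\mathcal F)\gtrsim w\epsilon_L$, since both remaining bounds then follow as $x\downarrow A_\tau^{1/3}$.

Suppose instead that some surrogates have $\mathfrak b_L=o(w\epsilon_L)$ along a sequence. In Lemma 1 we have $\varphi,\varphi'\in\mathcal B_1$, so $e_\Omega(\varphi\pm(g^\circ)')\le\|g'\|_1$ for $\Omega\ge1$. This error is zero if also $g\in\mathcal B_\Omega$. Hence a small multiple of each fixed band-limited Schwartz function is eventually admissible. Likewise, if $G\in\mathcal B_x$ is Schwartz and $\|G'\|_1\le M$, then $\epsilon_LG(\cdot/w)$ is $o(1)$-admissible. Lemma 1(ii) gives
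$$d_L^{-1}\int G(s/w)\,d\mu_L=\int G(s/w)\,d\mu_0+o(w)$$
for every Schwartz $G\in\mathcal B_x$.

Apply Lemma 2 with $\chi\in\mathcal B_x$. It follows that $G''(0)/2\le\int\omega_\tau G$ for every nonnegative Schwartz $G\in\mathcal B_x$ vanishing at zero. Since $A_\tau x^{-3}<1$, this contradicts the sharpness in Lemma 4. ∎

### A.4 Proof of Theorem 3

**Attainment.** Let $\psi=\mathcal D_h'$, with $w$ as in (2.1). Put
$$\Lambda_n(\theta)=\frac1n\sum_i\psi(y_i-\theta),\qquad\Lambda=\mathbb E\Lambda_n,$$
and let $T$ and $\theta_h$ be their respective roots. Since $\psi$ is strictly increasing, $T$ is monotone. By translation equivariance, assume $\xi_f=0$. All estimates below are uniform over $\mathcal G$.

Proposition 1 gives $|\theta_h|\lesssim h^{2(r+1)/3}$. We have $\|K\|_1\lesssim1$ and $\|K*f-f\|_\infty\lesssim h^2$. Thus $\Lambda'$ is uniformly Lipschitz, and $J_h=-\Lambda'(\theta_h)$ equals $J_f+O(h^2)$.

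Let $\Delta=T-\theta_h$. The bounds $\psi'\ge c_0/2$ and $|\psi(s)|\lesssim1+|s|$ give $\mathbb E\Delta^4\lesssim\mathbb E\Lambda_n(\theta_h)^4\lesssim n^{-2}$. The total variation of $\psi'$ is $O(1/h)$, so $\|\Lambda_n'-\Lambda'\|_\infty\lesssim\|F_n-F\|_\infty/h$, where $F_n$ is the empirical distribution function. Expanding $\Lambda_n(T)=0$ gives
$$|J_h\Delta-\Lambda_n(\theta_h)|\lesssim\Delta^2+h^{-1}|\Delta|\,\|F_n-F\|_\infty.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|F_n-F\|_\infty^4\lesssim n^{-2}$, so the right side has $L^2$ norm $O(1/(nh))$. Since $n\theta_h^2=O(1)$,
$$n\mathbb ET^2=n\theta_h^2+J_h^{-2}\,\mathbb E\psi(y_1-\theta_h)^2+O\big(1/(h\sqrt n)\big).\tag{A.3}$$

Removing $\theta_h$ from the last expectation costs $O(|\theta_h|/h)=o(h)$. Write $\psi=\psi_0+u_1+u_2$, where $u_1=a\{\bar k(\cdot/h)-H\}$ and $u_2=a(\delta_0-k_h)*H*V_w$. Taylor's formula and the third moment of $k$ give
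$$\int(1+|s|)|u_2(s)|\,ds\lesssim h^2\int(1+|s|)|V_w'(s)|\,ds\lesssim h^2/w=o(h).$$
So $u_2$ contributes $o(h)$ to $\mathbb E\psi(y_1)^2$. Next,
$$(\psi_0+u_1)^2-\psi_0^2=a(2\tau-1)u_1+2c(s)s\,u_1-a^2\bar k(s/h)\{1-\bar k(s/h)\}.$$
The function $u_1$ is odd and $f$ is Lipschitz. Integrating against $f$ gives
$$\mathbb E\psi(y_1)^2=\mathbb E\psi_0(y_1)^2-a^2f(0)h\int\bar k(1-\bar k)+o(h).$$
Also $1/(h\sqrt n)=o(h)$, because $6/(4r+1)<1/2$. Hence (A.3) yields
$$\sigma_f^2-n\mathbb ET^2\ge C_1h-C_2nh^{4(r+1)/3}-o(h)=h\big\{C_1-C_2\delta^{(4r+1)/3}-o(1)\big\},$$
where $C_1,C_2>0$ do not depend on $\delta$. For small $\delta$, this proves $\mathfrak G_n\gtrsim n^{-3/(4r+1)}$.

**Impossibility in (i).** Let $f_0\in C_c^\infty$ be the density of Assumption 1, translated to be centered. Put
$$I_0=\int\psi_0^2f_0,\qquad J=J_{f_0},\qquad\Phi(s)=\int_{-\infty}^s\psi_0f_0.$$
The function $\Phi$ is compactly supported and $A$-Lipschitz for some $A$. It is smooth on each closed half-line, and $-\int\Phi\,d\mu_0=I_0$.

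Fix a smooth cutoff $0\le\chi_0\le1$ that equals one near zero and has compact support in $\{f_0>0\}$. Now set $w=n^{-2/(4r+1)}$ and $h=w^{3/2}$, and define
$$\widetilde\Phi(s)=\Phi(s)+\chi_0(s/w)\big\{\Phi(0)-\Phi(s)+A(h+s^2/h)\big\}.$$
This function is smooth, and $\widetilde\Phi\ge\Phi$ because $h+s^2/h\ge|s|$. Direct differentiation and integration give
$$\|\widetilde\Phi^{(r)}\|_\infty\lesssim\frac{w^{2-r}}h,\qquad|\widetilde\Phi'|\lesssim\frac wh f_0,\qquad\int(\widetilde\Phi-\Phi)\,d\mu_0\lesssim h+\frac{w^3}h\lesssim h.\tag{A.4}$$

Let $f_t=f_0+t\widetilde\Phi'$ for $|t|\le t_0=\delta hw^{r-2}$, and write $\xi(t)=\xi_{f_t}$. Then $f_t=\{1+O(w^2)\}f_0$. Implicit differentiation gives
$$\xi'(t)=-J_{f_t}^{-1}\int\widetilde\Phi(s+\xi(t))\,d\mu_0(s).$$
This derivative is bounded, so $\xi(t)=O(t_0)$. By (A.4), $f_t\in\mathcal G$ for small fixed $\delta$ and large $n$, and
$$\xi'(t)=\frac{I_0}J+O(h),\qquad\int\frac{(\Phi')^2}{f_t}=I_0+O(w^2),\qquad\sigma_{f_t}^2=\frac{I_0}{J^2}+O(w^2).$$
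Apply Lemma 5 with $\Phi_t=\Phi$. Since $nt_0^2=\delta^2/h$, every monotone $T$ satisfies
$$\sup_{|t|\le t_0}n\mathbb E_t\{T-\xi(t)\}^2\ge\frac{\{I_0/J-O(h)\}^2}{I_0+O(h)}=\frac{I_0}{J^2}-O(h).$$
Thus $\mathfrak G_n\lesssim h=n^{-3/(4r+1)}$.

**Part (ii).** Choose $f_0$ and $\chi_0$ in the same way. Take $A=4\|f_0\|_\infty$, $h=n^{-1/3}$, $t_0=\delta h$ and
$$\widetilde\Phi(s)=\chi_0(s)\{A(h+s^2/h)-\tau(1-\tau)\},\qquad f_t=f_0+t\widetilde\Phi'.$$
For small $\delta$ and large $n$, we have $f_t\in\mathcal G$, $f_0/2\le f_t\le2f_0$ and $|\xi(t)|\le h$. Since $f_t(0)=f_0(0)$,
$$f_t(\xi(t))=f_0(0)+O(h),\qquad\xi'(t)=-\frac{\widetilde\Phi(\xi(t))}{f_t(\xi(t))}=\frac{\tau(1-\tau)}{f_0(0)}+O(h).$$
Put $\Phi_t=\tau F_t-\min(F_t,\tau)$, so that $\int(\Phi_t')^2/f_t=\tau(1-\tau)$. Where $\chi_0=1$,
$$\Phi_t(s)\le-\tau(1-\tau)+2\|f_0\|_\infty(|s|+h)\le\widetilde\Phi(s).$$
Elsewhere, $\Phi_t\le0\le\widetilde\Phi$ for small $h$. Lemma 5 now gives $\mathfrak G_n\lesssim h+1/(nh^2)\lesssim n^{-1/3}$. ∎

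### A.5 Proof of Theorem 4

We combine Proposition 1 with the usual Lasso argument. Write $\mathcal D_h'(\varepsilon_i)=b_i+z_i$ with $\mathbb Ez_i=0$. Either bandwidth condition gives $\max_i|b_i|\lesssim\epsilon_n$. Since $|\mathcal D_h'(s)|\lesssim1+|s|$, the $z_i$ are uniformly sub-Gaussian. A union bound shows that $\|n^{-1}\sum_iz_i\boldsymbol x_i\|_\infty\le\lambda/2$ with probability at least $1-p^{-1}$.

On this event, put $\boldsymbol\delta=\widehat{\boldsymbol\beta}_h-\boldsymbol\beta^*$ and $S^2=\boldsymbol\delta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\delta$. First-order optimality and $\mathcal D_h''\ge c_0/2$ give
$$\frac{c_0}2S^2+\frac\lambda2\|\boldsymbol\delta\|_1\le2\lambda\sqrt q\|\boldsymbol\delta\|_2+C\epsilon_nS.$$
Absorbing the last term, we obtain
$$\frac{c_0}4S^2+\frac\lambda2\|\boldsymbol\delta\|_1\le2\lambda\sqrt q\|\boldsymbol\delta\|_2+C'q\lambda^2.$$
If $\|\boldsymbol\delta\|_1\le5\sqrt q\|\boldsymbol\delta\|_2$, then $S^2\ge\kappa_{\rm RE}\|\boldsymbol\delta\|_2^2$, and both bounds follow. Otherwise the first term on the right is at most $2\lambda\|\boldsymbol\delta\|_1/5$. Then $\|\boldsymbol\delta\|_1\lesssim q\lambda$ and $\|\boldsymbol\delta\|_2\le\|\boldsymbol\delta\|_1/(5\sqrt q)\lesssim\sqrt q\lambda$. ∎

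### A.6 Auxiliary Lemmas

Convolve $(1+s^2)^{-2}$ with a nonzero nonnegative Schwartz function in $\mathcal B_1$. After dilation, normalization and translation, we obtain a centered density $\varphi\in\mathcal B_1$. It satisfies $\varphi(s)\asymp(1+s^2)^{-2}$ and $|\varphi^{(j)}|\lesssim\varphi$ for each $j$. A large dilation makes $\|\varphi^{(r-1)}\|_\infty$ as small as desired.

For $g\in C^1$ with $|g|+|g'|\lesssim\varphi$, put $g^\circ=g-J_\varphi^{-1}\varphi\int g\,d\mu_0$. If $|(g^\circ)'|\le\epsilon\varphi$ with $\epsilon\le1/2$, then $f_\pm=\varphi\pm(g^\circ)'$ are centered densities, because $\int g^\circ d\mu_0=0$. We call $g$ *$\epsilon$-admissible* for $\mathcal F$ if, in addition, $f_\pm\in\mathcal F$.

**Lemma 1.** *(i) Let $\mu_L$ be nonnegative measures with $\int\varphi\,d\mu_L$ bounded. If $\int g\,d\mu_L\to\int g\,d\mu_0$ for every band-limited Schwartz $g$, then $\mu_L([-1,1])\to1+\gamma$.*

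*(ii) Let $\mathcal D^{(L)}\in\mathfrak D_L$ have curvature $\mu_L$, and suppose $\mathfrak b_L=\sup_{f\in\mathcal F}J_f\operatorname{bias}(\mathcal D^{(L)},f)\to0$. The class $\mathcal F$ may depend on $L$. Suppose each band-limited Schwartz function has a nonzero multiple that is $1/2$-admissible for all large $L$. Then $d_L=J_\varphi^{-1}\int\varphi\,d\mu_L\to1$, and every $o(1)$-admissible sequence $g_L$ satisfies*
$$\Big|d_L^{-1}\int g_L\,d\mu_L-\int g_L\,d\mu_0\Big|\le(1+o(1))\mathfrak b_L.$$

*Proof.* (i) Band-limited Schwartz functions are dense in the Schwartz space, so they approximate each $C_c^\infty$ function in the norm $\|g/\varphi\|_\infty$. Hence $\mu_L\to\mu_0$ vaguely. The claim follows because $\mu_0$ has no atoms at $\pm1$.

(ii) Let $g$ be $\epsilon$-admissible, and let $\psi$ be the score of $\mathcal D^{(L)}$. The roots associated with $f_\pm$ satisfy $|\theta_\pm|\le\mathfrak b_L/\{(1-\epsilon)J_\varphi\}$. Since $\varphi(s+t)\le e^{C|t|}\varphi(s)$,
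$$\Big|\int\psi f_\pm\Big|\le|\theta_\pm|\sup_{|t|\le|\theta_\pm|}\int f_\pm(s+t)\,d\mu_L(s)\le\frac{1+\epsilon}{1-\epsilon}e^{C'\mathfrak b_L}d_L\mathfrak b_L.$$
Half the difference of the two integrals on the left is $\int\psi(g^\circ)'=-\int g^\circ d\mu_L$. Therefore
$$\Big|d_L^{-1}\int g\,d\mu_L-\int g\,d\mu_0\Big|\le\frac{1+\epsilon}{1-\epsilon}e^{C'\mathfrak b_L}\mathfrak b_L.\tag{A.5}$$
This proves the stated inequality. It also shows that part (i) applies to $\mu_L/d_L$. Since $\mu_L([-1,1])=1+\gamma$, we get $d_L\to1$. ∎

**Lemma 2.** *Let $\mu_L$ have a density in $[0,L]$, and put $w=w_L$. Let $\chi$ be a Schwartz function with $0\le\chi\le\chi(0)=1$. Suppose $\int G(s/w)\,d(\mu_L-\mu_0)\to0$ for $G=\chi$ and $G=s^2\chi$. Then every $G\in C^2$ with $G\ge0$ and $G(0)=0$ satisfies*
$$\liminf w^{-1}\int G(s/w)\,d\mu_L\ge\gamma G''(0).$$

*Proof.* The hypotheses give $\int\chi(s/w)\,d\mu_L\to a$ and $\int(s/w)^2\chi(s/w)\,d\mu_L\to0$. By Markov's inequality, $\liminf\mu_L([-\delta w,\delta w])\ge a$ for every $\delta>0$.

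Among measures of mass $z$ with density at most $L$, the second moment is minimized by density $L$ on a centered interval. The minimum is $z^3/(12L^2)$. Thus
$$\int_{|s|\le\delta w}s^2\,d\mu_L\ge(1-o(1))\frac{a^3}{12L^2}=(1-o(1))\,2\gamma w^3.$$
Multiply by $w^{-3}\inf_{0<|t|\le\delta}G(t)/t^2$, take the lower limit, and let $\delta\to0$. ∎

**Lemma 3.** *Let $w=w_L$, and take all integrals over either $[-1/w,1/w]$ or $\mathbb R$. For integrable $G\in C^2$, define*
$$Q_L(G)=-\frac awG(0)-L\int G_--\int cG.$$
*For large $L$, there is $\zeta=O(L^{-1/3})$, uniformly in $G$, such that*
$$Q_L(G)+\int c|G|\le\gamma\Big(\frac L{L-4}\Big)^2G''(\zeta).\tag{A.6}$$
*If $Q_L(G_L)\ge0$ and $G_L\to G$ locally in $C^2$, then $G\ge0$ and $G(0)=0$.*

*Proof.* Put $L'=L-4$ and $\eta=a/(L'w)\asymp L^{-1/3}$. Since $c\le2$,
$$Q_L(G)+\int c|G|\le-\frac awG(0)-L'\int G_-.$$
In particular, $Q_L(G)\ge0$ implies $G(0)\le0$. On $[-\eta/2,\eta/2]$ we use $-G_-\le G$. The midpoint rule gives a point $\zeta$ in this interval with
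$$L'\int_{-\eta/2}^{\eta/2}G=\frac awG(0)+\frac{L'\eta^3}{24}G''(\zeta),\qquad\frac{L'\eta^3}{24}=\gamma\Big(\frac L{L'}\Big)^2.$$
This proves (A.6), even with $L'\int_{|s|>\eta/2}G_-$ added to its left side. For the sequence $G_L$, it follows that $\int_{|s|>\eta/2}(G_L)_-=O(1/L)$. Hence $G\ge0$, while $G(0)\le0$. ∎

The next lemma is a Paley–Wiener analogue of the evaluation of a Christoffel function at a singularity of the weight. For orthogonal polynomials with such weights, see Foulquié Moreno et al. (2010) and Danka (2015). We give a direct proof of the form that we need.

**Lemma 4.** *If $G\in\mathcal B_x$, $G\ge0$ and $G(0)=0$, then*
$$\int\omega_\tau G\ge A_\tau x^{-3}\,G''(0)/2.$$
*The constant $A_\tau$ cannot be increased, even for Schwartz functions.*

*Proof.* By scaling, take $x=1$. By Akhiezer's factorization theorem and the Paley–Wiener theorem, the nonnegative members of $\mathcal B_1$ are exactly the functions $|\hat u|^2$ with complex $u\in L^2[0,1]$ (Boas, 1954, Section 7.5). The condition $G(0)=0$ becomes $\int u=0$, and then $G''(0)/2=|\int tu(t)\,dt|^2$.

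If $\tau=1/2$, then $\int\omega_\tau G=\pi\|u\|_2^2\ge12\pi|\int(t-\frac12)u|^2$. Equality holds for $u=t-\frac12$.

If $\tau\ne1/2$, use the principal branch to define
$$\Psi(z)=(2z-1-i\nu)(1-1/z)^{-i\nu}-(2z-1+i\nu),\qquad z\in\mathbb C\setminus[0,1].$$
This function is bounded and analytic, and at infinity
$$\Psi(z)=\tfrac16i\nu(1+\nu^2)z^{-2}+O(z^{-3}).$$
Let $\Psi_\pm$ be its boundary values from above and below. Then $u_*=\Psi_+-\Psi_-$ is supported in $[0,1]$, and contour integration gives
$$\int u_*=0,\qquad\int tu_*(t)\,dt=\frac\pi3\nu(1+\nu^2).$$

The functions $\Psi_\pm$ belong to the Hardy spaces of the two half-planes. So $\hat\Psi_+$ vanishes on $(-\infty,0)$ and $\hat\Psi_-$ vanishes on $(0,\infty)$. Consequently $\omega_\tau\hat u_*$ is the Fourier transform of $\tau\Psi_+-(1-\tau)\Psi_-$. Since $\tau e^{\pi\nu}=(1-\tau)e^{-\pi\nu}$, this combination equals $(1-2\tau)(2t-1+i\nu)$ on $(0,1)$. For $u\in L^2[0,1]$ with $\int u=0$, Plancherel's identity gives
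$$\int\omega_\tau\hat u\,\overline{\hat u_*}=4\pi(1-2\tau)\int tu(t)\,dt.$$
Taking $u=u_*$ shows that $\int\omega_\tau|\hat u_*|^2=\frac43\pi^2(1-2\tau)\nu(1+\nu^2)$. The Cauchy–Schwarz inequality now yields $\int\omega_\tau|\hat u|^2\ge A_\tau|\int tu|^2$, with equality at $u_*$.

In both cases the extremizer can be approximated in $L^2$ by mean-zero functions in $C_c^\infty(0,1)$. These give Schwartz functions $G$, which proves sharpness. ∎

The last lemma modifies the van Trees inequality (see Gill and Levit, 1995). For a monotone estimator, the Fisher information of a path can be replaced by that of any direction that stochastically dominates it.

**Lemma 5.** *Let $f_0$ be a bounded density with compact support. For $|t|\le t_0$, let $\widetilde\Phi$ and $\Phi_t$ be compactly supported Lipschitz functions, with $\Phi_t$ measurable in $t$. Suppose that $|\widetilde\Phi'|+|\Phi_t'|\le Cf_0$ for some $C$, and that*
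$$f_t=f_0+t\widetilde\Phi'\ge f_0/2,\qquad\Phi_t\le\widetilde\Phi,\qquad\int(\Phi_t')^2/f_t\le\bar I.$$
*If $\xi\in C^1[-t_0,t_0]$ and $\xi'\ge D>0$, then every monotone $T$ satisfies*
$$\sup_{|t|\le t_0}\mathbb E_t\{T-\xi(t)\}^2\ge\frac{D^2}{n\bar I+\pi^2/t_0^2}.$$

*Proof.* A monotone $T$ is bounded on compact boxes, so all the integrals below exist. Define the mean-zero variables
$$\widetilde S_t=\sum_i\frac{\widetilde\Phi'(y_i)}{f_t(y_i)},\qquad S_t=\sum_i\frac{\Phi_t'(y_i)}{f_t(y_i)}.$$
Let $T_i(s)$ be the expectation of $T$ under $f_t$ with its $i$th argument fixed at $s$. This function is nondecreasing, so
$$\mathbb E_t\{T(S_t-\widetilde S_t)\}=\sum_i\int T_i\,(\Phi_t-\widetilde\Phi)'=\sum_i\int(\widetilde\Phi-\Phi_t)\,dT_i\ge0.$$
Give $t$ the prior density $\varpi(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, whose Fisher information is $\pi^2/t_0^2$. Since $\widetilde S_t$ is the score of the model, integration by parts in $t$ gives
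$$D\le\mathbb E\xi'(t)=\mathbb E\big[\{T-\xi(t)\}(\widetilde S_t+\varpi'/\varpi)\big]\le\mathbb E\big[\{T-\xi(t)\}(S_t+\varpi'/\varpi)\big].$$
Finally, $\mathbb E(S_t+\varpi'/\varpi)^2\le n\bar I+\pi^2/t_0^2$, and the Cauchy–Schwarz inequality completes the proof. ∎
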